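# Searching secrets rationally: a short proof and a correction of the capacity theorem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Quantitative information flow; Capacity; Decision theory

## Abstract

Boreale and Corradi consider an analyst who earns a reward α ≥ 1 for finding a secret and pays one unit for each candidate examined. Their main theorem gives the capacity of a deterministic channel with N secrets and K outputs, when α ≤ K and when α ≥ N. We show that the second formula is false as stated, already for five secrets. We then determine capacity and an optimal prior throughout both ranges, by a short argument based on one identity and two immediate inequalities. For α ≥ N, the original formula holds exactly when the largest and smallest class sizes satisfy 2n₁ ≤ α + n_K + 1. For integer α with K < α < N, the same method determines when the formula conjectured by those authors is correct.

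## 1. Introduction

Quantitative information flow (QIF) asks how much an observation Y helps someone who is after a secret X. In the model of Boreale and Corradi [3], an analyst selects a set of candidates, pays for its size, and collects a reward α ≥ 1 if it contains the secret. The increase in optimal expected gain due to Y is called *advantage*. Its supremum over all priors is the *capacity* C.

The main theorem of [3], Proposition 4, concerns deterministic channels. Such a channel splits the N secrets into K classes, of sizes $n_1\ge\dots\ge n_K$, and reveals the class of X. The theorem asserts that $C=\alpha-1$ when $\alpha\le K$, and that for $\alpha\ge N$ capacity equals

$$C_0 \triangleq N-\frac1\alpha\sum_{i=1}^K n_i^2-n_K\Big(1-\frac N\alpha\Big). \tag{1}$$

The argument for (1) takes a maximizing prior through six steps, five of which move probability mass while tracking the analyst's optimal actions.

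**The theorem cannot be proved as printed, because (1) is not always the capacity.** We prove its first part unchanged and its second part with the correct value, adding no hypothesis to either. The proof bounds the contribution of each class separately, for an arbitrary prior, and adds up the bounds. It moves no probability mass and assumes no result from [3] or elsewhere.

We begin with the model and a counterexample to (1) (Section 2). Next comes the corrected theorem with its entire proof (Section 3). We then identify exactly when (1) is valid, recover an upper bound that [3] deduced from it, and treat integer rewards between K and N (Section 4). Related work is discussed last (Section 5). The proof for the intermediate range, on which nothing else depends, is in Appendix A.

## 2. Setup

Let $\mathcal X$ be a set of $N\ge1$ secrets, let X have prior distribution p on $\mathcal X$, and fix a real number $\alpha\ge1$, as in [3, Section 4.3]. An *action* is a set $w\subseteq\mathcal X$, possibly empty, and its expected gain is $\alpha p(w)-|w|$. We write $G(X)$ for the maximum of this quantity over w, and $G(X|y)$ for the same maximum under the posterior $p(\cdot|y)$. Posterior gain, advantage and capacity are

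$$G(X|Y)\triangleq\sum_{y:\,p(y)>0}p(y)G(X|y),\qquad A(X;Y)\triangleq G(X|Y)-G(X),\qquad C\triangleq\sup_p A(X;Y).$$

All channels in this paper are deterministic: $Y=f(X)$ for a function f. The *classes* $c_1,\dots,c_K$ are the nonempty sets $f^{-1}(y)$, listed from largest to smallest. We put

$$n_i\triangleq|c_i|,\qquad s\triangleq n_K,\qquad q_i\triangleq p(c_i),\qquad u^+\triangleq\max\{u,0\}.$$

**Example 1** *(Failure of (1)).* Take classes $\{1,2,3,4\}$ and $\{5\}$, with $\alpha=N=5$. Then $C_0=5-17/5=8/5$. Consider the prior

$$p=(1/5,\ 1/5,\ 1/5,\ 0,\ 2/5).$$

Before the observation, only secret 5 yields a positive net gain, and $G(X)=1$. After it, the analyst finds the secret with three guesses in the first class and with one guess in the second. Hence

$$A(X;Y)=\tfrac35(5-3)+\tfrac25(5-1)-1=\tfrac95>C_0 .$$

## 3. Capacity of deterministic channels

We first write advantage as a sum of one contribution per class.

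**Lemma 1** *(Decomposition). For every prior, $A(X;Y)=\sum_{i=1}^K a_i$, where*

$$a_i\triangleq\sum_{x\in c_i}\big(\min\{\alpha p(x),1\}-q_i\big)^+ . \tag{2}$$

**Proof.** The expected gain of w is $\sum_{x\in w}(\alpha p(x)-1)$, which is maximized by keeping the positive terms. So $G(X)=\sum_x(\alpha p(x)-1)^+$. Applying this to the posterior $p(x)/q_i$ on $c_i$ and weighting by $q_i$ gives

$$G(X|Y)=\sum_i\sum_{x\in c_i}(\alpha p(x)-q_i)^+,$$

where classes with $q_i=0$ contribute zero. Now subtract, using $(u-q)^+-(u-1)^+=(\min\{u,1\}-q)^+$ for $q\le1$. □

To correct (1), it suffices to truncate the class sizes. Define

$$r\triangleq\Big\lfloor\frac{\alpha+s+1}{2}\Big\rfloor,\qquad k_i\triangleq\min\{n_i,r\},\qquad M\triangleq\sum_{i=1}^K k_i\le N .$$

**Proposition 1** *(Capacity). Let the channel be deterministic and let $\alpha\ge1$.*

1. *For $\alpha\le K$ we have $C=\alpha-1$. This value is attained by giving probability $1/K$ to one arbitrary secret in each class.*
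2. *For $\alpha\ge N$ we have*
$$C=M-\frac1\alpha\sum_{i=1}^K k_i^2-s\Big(1-\frac M\alpha\Big). \tag{3}$$
*This value is attained by giving probability $1/\alpha$ to each of $k_i$ arbitrary secrets in $c_i$, for every $i<K$, and spreading all the remaining mass uniformly over $c_K$.*

**Proof.** Fix any prior and any class $c_i$, and let $m\le n_i$ be the number of positive terms in (2). Bounding the minimum in these terms by its first argument, or by its second, gives

$$a_i\le(\alpha-m)q_i\qquad\text{and}\qquad a_i\le m(1-q_i). \tag{4}$$

*Part 1.* Either $a_i=0$ or $m\ge1$, so $a_i\le(\alpha-1)q_i$. Summing gives $A(X;Y)\le\alpha-1$. Under the stated prior, (2) gives $a_i=(\alpha-1)/K$ for every i, so the bound is attained.

*Part 2.* Let $h(j)\triangleq j(\alpha+s-j)/\alpha$, so that the right-hand side of (3) is $\sum_i h(k_i)-s$. Since

$$h(j)-h(j-1)=(\alpha+s+1-2j)/\alpha, \tag{5}$$

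the integer $k_i$ maximizes h on $\{0,\dots,n_i\}$. We claim that

$$a_i+sq_i\le h(k_i). \tag{6}$$

If $a_i\le s(1-q_i)$, then $a_i+sq_i\le s=h(s)\le h(k_i)$, because $s\le n_i$. Otherwise (4) forces $s<m<\alpha$, and it gives

$$a_i+sq_i\le\min\big\{(\alpha+s-m)q_i,\ \ m-(m-s)q_i\big\}.$$

The first expression increases with $q_i$, the second decreases, and both equal $h(m)$ at $q_i=m/\alpha$. Their minimum is therefore at most $h(m)\le h(k_i)$. This proves (6), and summing over i gives $A(X;Y)\le\sum_i h(k_i)-s$.

It remains to check that the stated prior gives equality in (6). We have $M\le\alpha$, and $k_K=s$ because $s\le\alpha$. The mass left for $c_K$ is thus $1-(M-s)/\alpha\ge s/\alpha$. So each class $c_i$ has $k_i$ secrets of probability at least $1/\alpha$, and its other secrets have probability zero. By (2), $a_i=k_i(1-q_i)$. Equality in (6) follows from $q_i=k_i/\alpha$ when $i<K$, and from $k_K=s$ when $i=K$. □

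**Remark 1** *(Meaning of the truncation).* Under the optimal prior, the smallest class contributes $s(1-q_K)=\sum_{i<K}sq_i$. The term $sq_i$ in (6) credits each other class with its share of this amount. Placing j secrets of probability $1/\alpha$ in such a class is then worth $h(j)$, which peaks at $j=r$. When $\alpha\ge N$, only the largest class can exceed this size, since $n_i\le N/2$ for $i\ge2$.

## 4. Applications

### 4.1. The original formula and upper bound

We can now say exactly how much of the second part of [3, Proposition 4] is true.

**Corollary 1.** *Let the channel be deterministic and let $\alpha\ge N$. If $2n_1\le\alpha+s+1$, then $C=C_0$, attained by giving probability $1/\alpha$ to every secret outside $c_K$ and spreading the rest uniformly over $c_K$. Otherwise $C>C_0$.*

**Proof.** The condition says that $n_1\le r$. If it holds, then $k_i=n_i$ for all i, and Proposition 1 gives the claim. If it fails, then $h(k_1)>h(n_1)$ by (5), so $C-C_0=\sum_i\big(h(k_i)-h(n_i)\big)>0$. □

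**Remark 2** *(Source and size of the error).* Step 5 in the proof of [3, Proposition A3] transfers mass $1/\alpha$ to a secret of probability zero, and asserts that advantage does not decrease. In Example 1, this step turns an optimal prior into the uniform one, and advantage drops from 9/5 to 8/5.

The ratio $C/C_0$ is unbounded. For class sizes $N-1$ and 1, with $\alpha=N\ge5$ odd,

$$C=\frac{(N+1)^2}{4N},\qquad\text{whereas}\qquad C_0=\frac{2(N-1)}{N}<2 .$$

Corollary 6 of [3] was deduced from (1). Its conclusion is nevertheless correct, and the same convexity step derives it from (3).

**Corollary 2.** *For a deterministic channel with $\alpha\ge N$, we have $C\le N\big(1-\frac{N}{\alpha K}\big)$.*

**Proof.** If $K=1$, then $C=0$ and the bound holds. Otherwise, (3) and $\sum_i k_i^2\ge M^2/K$ give $C\le M-M^2/(\alpha K)$. The function $u-u^2/(\alpha K)$ increases for $u\le\alpha K/2$, and $M\le N\le\alpha\le\alpha K/2$. □

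### 4.2. Intermediate integer rewards

Let α be an integer with $K<\alpha<N$. Call an integer vector $(\ell_1,\dots,\ell_K)$ *feasible* if $0\le\ell_i\le n_i$ for all i and $\sum_i\ell_i=\alpha$. Boreale and Corradi conjecture that $C=\alpha-\sum_i\ell_i^2/\alpha$ for a suitable feasible vector [3, Section 4.3]. Let Q be the least value of $\sum_i\ell_i^2$ over feasible vectors. The next result, proved in Appendix A, shows that the conjectured formula holds exactly when $\alpha\le M$.

**Proposition 2.** *Let the channel be deterministic and let α be an integer with $K<\alpha<N$.*

1. *If $\alpha\le M$, then $C=\alpha-Q/\alpha$.*
2. *If $\alpha>M$, then C is given by (3), and $C>\alpha-Q/\alpha$.*

The second case does occur. For class sizes 5 and 1 and $\alpha=5$, we have $M=4$ and $C=9/5$, while $\alpha-Q/\alpha=8/5$.

## 5. Conclusion and related work

We have determined the capacity of every deterministic channel for $1\le\alpha\le K$ and for $\alpha\ge N$, the two ranges addressed by the main theorem of [3]. The first case was already easy there. In the second, the single inequality (6) replaces the sequence of transformations of the prior, and it also yields the correct answer. Between K and N we have treated integer rewards only.

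The closest work is [3] itself, and we know of no other proof or earlier correction of its theorem. The model, the optimal prior in part 1, and the untruncated form of the prior in part 2 are due to its authors. So is the threshold description of optimal actions [3, Lemma 2], which we rederived at the start of the proof of Lemma 1. Thresholding posterior probabilities is also classical in list decoding [6].

Measuring leakage through gain functions was proposed by Alvim et al. [1]. The capacity considered here is additive, with a fixed gain function and a varying prior, which is one of the scenarios studied in [2].

Adding $sq_i$ to each contribution and maximizing class by class is an instance of Everett's Lagrange multiplier method for resource allocation [5]. The steps particular to our proof are the decomposition (2) and the choice of the smallest class size as the multiplier. The allocation in Appendix A is a discrete form of water-filling, see e.g. [4].

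## Appendix A. Proofs

**Proof of Proposition 2.** For an integer $\lambda\le s$, put $h_\lambda(j)\triangleq j(\alpha+\lambda-j)/\alpha$, so that $h_s=h$. Given a feasible vector ℓ, assign probability $1/\alpha$ to $\ell_i$ secrets in each class $c_i$. By Lemma 1, this prior has advantage

$$\alpha-\frac1\alpha\sum_i\ell_i^2=\sum_i h_\lambda(\ell_i)-\lambda, \tag{A.1}$$

whatever the value of λ. In particular, $C\ge\alpha-Q/\alpha$.

*Part 1.* We first show that, for every prior and every integer $\lambda\le s$,

$$a_i+\lambda q_i\le\max_{j\in\{0,\dots,n_i\}}h_\lambda(j). \tag{A.2}$$

This follows from (4) in each of three cases.

- If $m<\lambda$, then $1\le\lambda\le n_i$ and $a_i+\lambda q_i\le\lambda=h_\lambda(\lambda)$.
- If $m\ge\lambda$ and $q_i\ge m/\alpha$, then $a_i+\lambda q_i\le m-(m-\lambda)q_i\le h_\lambda(m)$.
- If $m\ge\lambda$ and $q_i<m/\alpha$, then $a_i+\lambda q_i\le(\alpha+\lambda-m)q_i\le\max\{h_\lambda(0),h_\lambda(m)\}$, by linearity on $[0,m/\alpha]$.

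Let L be the least positive integer with $\sum_i\min\{n_i,L\}\ge\alpha$. Since $\alpha\le M$, we have $L\le r$. By the minimality of L, there is a feasible ℓ with

$$\min\{n_i,L-1\}\le\ell_i\le\min\{n_i,L\}\qquad\text{for all } i.$$

Take $\lambda=2L-1-\alpha$, an integer that is at most s because $L\le r$. Then $h_\lambda(j)-h_\lambda(j-1)=2(L-j)/\alpha$, so $\ell_i$ attains the maximum in (A.2). Summing (A.2) and using (A.1) gives

$$C\le\alpha-\frac1\alpha\sum_i\ell_i^2\le\alpha-Q/\alpha.$$

*Part 2.* The proof of (3) used $\alpha\ge N$ only through $M\le\alpha$ and $s\le\alpha$. The first holds by assumption. The second holds because $s>\alpha$ would imply $r\ge\alpha$, and hence $M\ge k_K\ge\alpha$. Therefore $C=\sum_i h(k_i)-s$.

Every feasible ℓ has sum $\alpha>M$, so $\ell_i>k_i$ for some i. For this index $k_i=r$, and $h(\ell_i)<h(k_i)$ by (5). For every other index, $h(\ell_i)\le h(k_i)$. Thus (A.1), with $\lambda=s$, is strictly less than C for every feasible ℓ. □
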